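\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\sw}{\operatorname{sw}}

\title{The Price of Monotone Server Scheduling\\ in Group-Server Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the monotone structure of the $c/\mu$-rule extends
without scale economies. The system has Poisson arrivals, $N$
exponential servers with linear operating costs, free customer
migration, and a nonnegative increasing convex holding cost. A policy
has a \emph{switch-off} wherever a server works with $n$ customers
present but not with $n+1$, and it is \emph{monotone} if it has none.
Suppose that the optimal index policy has at most $m$ switch-offs,
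$1\le m<N/2$. We prove that the worst-case cost ratio of the best
monotone policy to the optimum lies between $(N-m)^m/m!$ and
$e(eN/m)^m$. With no restriction on $m$, it lies between
$\Omega(1.82^N)$ and $e^{N+1}$. If $s\le N$ switch-offs are allowed, it
is $\exp(\Theta((N-s)^2/N))$ up to a constant factor. Hence a constant
guarantee is possible exactly when $s\ge N-O(\sqrt N)$. A fastest-first
rule with one threshold per server guarantees the factor $e$. The lower
bounds use light traffic and steep holding costs. Steepness is
necessary: for the holding cost $n^p$, the worst-case price of
monotonicity over all $N$ is finite and grows as $\exp(\Theta(p))$.
\end{abstract}

\section{Introduction}
A common way to manage service capacity is to rank the servers once and
to bring them into use, in that order, as congestion builds up. Such a
policy is monotone: a server that works at some queue length also works
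at every larger one. When servers differ in speed and cost, monotonicity
is a real restriction, as two examples show.

\begin{itemize}
\item Owned and rented machines: A firm runs jobs on its own slow
machines and rents fast ones at peaks. At a peak it may be best to move
the running jobs to rented machines and leave owned machines idle.
\item Staffed service systems: Junior agents handle a short queue. When
several specialists are called in, they may take over cases that the
junior agents have started.
\end{itemize}

Xia, Zhang, Li and Glynn \cite{XZLG} model such systems as group-server
queues. They characterize the optimal policy by a state-dependent index.
They also show that it reduces to a monotone multi-threshold policy, the
$c/\mu$-rule, under \emph{scale economies}, meaning that faster servers
cost less per unit of service rate \cite[Theorems 7--9]{XZLG}. Without
this condition, their Example~1 has an optimal policy that switches a
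server off as the queue grows. In the six tests of their Example~6,
however, the $c/\mu$-rule loses less than 10\%. This suggests that
monotonicity might hold approximately in general, perhaps with a better
ranking. We show that it does not, and we determine the size of the
worst-case loss.

\subsection{Related Research}
Group-server queues are described by Li et al.\ \cite{Li17}. The closest
work to ours is \cite{XZLG}, whose journal version is \cite{XZL22}.
Akgun, Down and Righter \cite{Akgun14} had earlier studied servers with
different speeds and usage costs, and found that the preference among
servers is hard to determine and depends on the arrival rate. Long et
al.\ \cite{Long24} give a generalized $c/\mu$ rule for many-server
systems and analyze it through a fluid model. Carlsson and Eager
\cite{Carlsson25} evaluate the gap between simple and optimal policies
for identical servers with setup delays. We know of no earlier
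worst-case bound for the best monotone policy under convex holding
costs.

Nested solutions under a growing cardinality constraint are the subject
of \emph{incremental optimization}
\cite{Bernstein17,Bienkowski26,Chrobak08}. There each set is compared
with the best set of its size, and constant ratios are typical. In a
queue, the stationary probabilities are products over states, so losses
at different sizes multiply. Our main technical step is a bound on this
product. We borrow two tools. One is the randomized doubling of online
bidding, which Chrobak et al.\ \cite{Chrobak08} apply to unions of
optimal solutions. The other is the one-parameter form of the optimality
equation used by George and Harrison \cite{George01}.

\subsection{Our Contributions}
All ratios below compare a restricted policy, tuned to the instance,
with the optimal policy. Unless stated otherwise, the worst case is
taken over all arrival rates, server parameters and convex holding costs
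allowed in Section~\ref{sec:model}.

\begin{itemize}
\item Price of monotonicity: If the index policy has at most $m$
switch-offs, $1\le m<N/2$, the price is between $(N-m)^m/m!$ and
$e(eN/m)^m$. For $m\to\infty$ and $m=o(N)$, it is therefore a factor
$(e+o(1))N/m$ per switch-off. Over all instances it is exponential in
$N$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

\item Number of switch-offs needed: A fastest-first rule with one
threshold per server is within a factor $e$ of optimal and has fewer
than $N$ switch-offs (Theorem~\ref{thm:ff}). Every constant guarantee
needs $N-O(\sqrt N)$ switch-offs. We find the whole trade-off up to
constants in the exponent (Theorem~\ref{thm:budget}).

\item Polynomial holding costs: If $h(n)/n^p$ is nonincreasing, a
monotone policy with two thresholds is within a factor $5\cdot25^p$ of
optimal. Exponential growth in $p$ is unavoidable, even for two groups
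with service rates 1 and 2 (Theorems~\ref{thm:polyup}
and~\ref{thm:polylow}).
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} formulates the problem.
Section~\ref{sec:structure} studies the index policy and derives the
fastest-first rule. Section~\ref{sec:price} proves the main bounds, and
Section~\ref{sec:poly} treats polynomial holding costs.
Section~\ref{sec:examples} gives small examples, and
Section~\ref{sec:conclusion} concludes.

\section{Scheduling Problem with Limited Switch-Offs}\label{sec:model}
We use the model of \cite{XZLG}, with the servers labeled
$[N]=\{1,\dots,N\}$. Arrivals are Poisson with rate $\lambda>0$. Server
$i$ has exponential service rate $\mu_i>0$ and costs $c_i\ge0$ per unit
of working time. A group is a set of identical servers. Switching
servers and moving customers are free. For $A\subseteq[N]$, let $\mu(A)$
and $c(A)$ be its total rate and cost. Let $A[k]$ be the set of its $k$
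fastest servers, with ties broken by label and $A[k]=A$ if $|A|\le k$.

A \emph{policy} $T=(T_n)_{n\ge0}$ specifies the set $T_n$ of working
servers when $n$ customers are present, where $|T_n|\le n$. Its
stationary distribution, if there is one, satisfies
\begin{equation}\label{eq:balance}
\lambda\pi_T(n-1)=\mu(T_n)\pi_T(n),\qquad n\ge1 .
\end{equation}
Its long-run average cost is
\[
\eta(T):=\sum_{n\ge0}\pi_T(n)\,[h(n)+c(T_n)],
\]
and $\eta(T):=\infty$ if there is no stationary distribution.

\begin{assumption}\label{ass}
The holding cost $h$ is nonnegative, nondecreasing, convex and
unbounded. The optimal cost $\eta^*:=\inf_T\eta(T)$ is finite.
\end{assumption}

This assumption holds throughout, and it implies $\lambda<\mu([N])$. The
number of switch-offs of $T$ is
\[
\sw(T):=\sum_{n\ge1}|T_{n-1}\setminus T_n| .
\]
A policy is \emph{monotone} if $\sw(T)=0$. If the servers of each group
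are used in label order and $d(n,k)$ servers of group $k$ work at state
$n$, then $\sw(T)=\sum_{n,k}(d(n-1,k)-d(n,k))^+$. Thus monotonicity is
the conclusion of \cite[Theorem 8]{XZLG}.

Let $S$ be the optimal index policy, defined in the next section. Taking
suprema over instances with $N$ servers, we define
\begin{equation}
\mathcal P(N,m):=\sup_{\sw(S)\le m}\ \inf_{\sw(T)=0}\frac{\eta(T)}{\eta^*},
\qquad
\mathcal R(N,s):=\sup\ \inf_{\sw(T)\le s}\frac{\eta(T)}{\eta^*}.
\end{equation}
The first quantity measures how much $m$ switch-offs of the optimal
policy can be worth. The second is the best guarantee available with $s$
switch-offs.

\section{Structure of the Index Policy}\label{sec:structure}
Let $\Phi_n(x):=\max_{|A|\le n}\{x\mu(A)-c(A)\}$. For real $\eta$,
define
\begin{equation}\label{eq:G}
\lambda G_\eta(1)=\eta-h(0),\qquad
\lambda G_\eta(n+1)=\eta-h(n)+\Phi_n(G_\eta(n)),\quad n\ge1,
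\end{equation}
and put $G:=G_{\eta^*}$. At state $n\ge1$, order the servers by
increasing index $c_i-\mu_iG(n)$, with ties broken by label. Let $E_n$
be the set of servers with negative index. The \emph{index policy} $S$
uses the first $\min\{n,|E_n|\}$ servers in this order.

The following result is essentially \cite[Theorems 3 and 5]{XZLG}. We
include a short proof for completeness.

\begin{lemma}\label{lem:index}
The sequence $G$ is nonnegative, nondecreasing and unbounded. The policy
$S$ is optimal, $S_1\ne\emptyset$, and $S_n=[N]$ for all large $n$.
\end{lemma}
\begin{proof}
First we show that $G_\eta$ is either nondecreasing or tends to
$-\infty$. Put $G_\eta(0):=G_\eta(1)$ and
$D(n):=G_\eta(n+1)-G_\eta(n)$. The difference
$\phi_n(x):=\Phi_n(x)-\Phi_{n-1}(x)$ is the positive part of the $n$th
largest number $x\mu_i-c_i$, or zero if $n>N$. It is nondecreasing in
$x$ and nonincreasing in $n$. With
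$u_n:=\phi_n(G_\eta(n))-h(n)+h(n-1)$, we have
\[
\lambda D(n)=u_n+[\Phi_{n-1}(G_\eta(n))-\Phi_{n-1}(G_\eta(n-1))].
\]
If $n_0$ is the first state with $D(n_0)<0$, then $u_{n_0}<0$. Moreover,
$D(n)<0$ implies $\lambda D(n+1)\le u_{n+1}\le u_n$, by convexity of
$h$. By induction, $\lambda D(n)\le u_{n_0}$ for all $n>n_0$, so
$G_\eta\to-\infty$.

Now let $T$ have a stationary distribution. By (\ref{eq:G}),
\[
\lambda G_\eta(k+1)-\mu(T_k)G_\eta(k)\ge\eta-h(k)-c(T_k).
\]
Multiplying by $\pi_T(k)$, summing, and using (\ref{eq:balance}) gives
\begin{equation}\label{eq:tele}
\lambda\pi_T(n)G_\eta(n+1)\ge\sum_{k\le n}\pi_T(k)[\eta-h(k)-c(T_k)].
\end{equation}
If $\eta=\eta(T)<\infty$, the right side equals
$\sum_{k>n}\pi_T(k)[h(k)+c(T_k)-\eta]$, which is positive for large $n$.
Hence $G_{\eta(T)}$ is nondecreasing. By continuity in $\eta$, so is
$G$. Also $G(1)\ge0$, because $\eta^*\ge h(0)$.

Equation (\ref{eq:G}) now gives $\Phi_N(G(n))\ge h(n)-\eta^*$. Thus
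$G(n)\to\infty$, $S_n=[N]$ for large $n$, and $\pi_S$ exists. For $T=S$
and $\eta=\eta^*$, (\ref{eq:tele}) is an equality with a nonnegative
left side. Therefore $\eta(S)\le\eta^*$. Finally,
$\sum_n\pi_S(n)\mu(S_n)=\lambda$ and the mean holding cost exceeds
$h(0)$. Hence $\eta^*>h(0)+\lambda\min_ic_i/\mu_i$, which means
$E_1\ne\emptyset$.
\end{proof}

We write $\pi=\pi_S$ and let $X$ have distribution $\pi$. The next lemma
shows that the index policy replaces servers only by faster ones.

\begin{lemma}\label{lem:exchange}
Let $n<n'$. Then $E_n\subseteq E_{n'}$ and $|S_n|\le|S_{n'}|$. If
$i\in S_n\setminus S_{n'}$ and $j\in S_{n'}\setminus S_n$, then
$\mu_j>\mu_i$ and $c_j\ge c_i$. Consequently, $\mu(S_n)$ and $c(S_n)$
are nondecreasing in $n$.
\end{lemma}
\begin{proof}
The first statement follows from $G(n)\le G(n')$. Server $i$ precedes
$j$ at state $n$ and follows it at state $n'$. Hence
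\[
(\mu_j-\mu_i)G(n)\le c_j-c_i\le(\mu_j-\mu_i)G(n').
\]
One inequality is strict, since ties are always broken in the same way.
The claims follow from $0\le G(n)\le G(n')$.
\end{proof}

The union $S_1\cup\dots\cup S_n$ may cost much more than $S_n$. We use
randomized doubling to replace it by a cheaper set of available servers.

\begin{lemma}\label{lem:avail}
There are sets $\emptyset=A_0\subseteq A_1\subseteq\cdots$, equal to
$[N]$ for large $n$, such that
\begin{itemize}
\item[(a)] $\mu(A_n[n])\ge\mu(S_n)$ for all $n$;
\item[(b)] $\E\,c(A_X)\le e\,\E\,c(S_X)$;
\item[(c)] the excess $B_n:=(|A_n|-n)^+$ satisfies
$\sum_{n\ge1}(B_n-B_{n-1})^+\le\sw(S)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\bar n$ be the first state with $S_{\bar n}=[N]$, and fix
$\xi\in[0,1)$. Round $c(S_n)$ up to the nearest element $\ell_n$ of
$\{0\}\cup\{e^{k+\xi}:k\in\mathbb Z\}$. Divide $\{1,\dots,\bar n\}$ into
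the maximal intervals $(b_{j-1},b_j]$ on which $\ell_n$ is constant,
where $b_0=0$. Put
\[
W_0:=\emptyset,\qquad W_j:=S_{b_1}\cup\dots\cup S_{b_j},\qquad
Z_j:=W_j\setminus W_{j-1}.
\]
For $b_{j-1}<n\le b_j$, define
\[
Y_n:=\Big(\bigcup_{b_{j-1}<k\le n}S_k\Big)\setminus W_{j-1},\qquad
A_n:=W_{j-1}\cup Z_j\big[|Y_n|\big].
\]
Put $A_n:=[N]$ for $n>\bar n$. These sets increase, and $A_{b_j}=W_j$.

(a) Let $I:=S_n\setminus W_{j-1}\subseteq Y_n$. If $|I|>|Z_j|$, then
$A_n\supseteq S_{b_j}$, and Lemma~\ref{lem:exchange} gives
$\mu(S_{b_j}[n])\ge\mu(S_n)$. Suppose that $|I|\le|Z_j|$. By
Lemma~\ref{lem:exchange}, every server of $Z_j\setminus I$ is faster
than every server of $I\setminus Z_j$. Hence
$(S_n\cap W_{j-1})\cup Z_j[|I|]$ is a subset of $A_n$ with $|S_n|$
servers and rate at least $\mu(S_n)$.

(b) Summing a geometric series gives $c(A_n)\le\ell_n\,e/(e-1)$. For
uniformly random $\xi$, the mean of $\ell_n$ is
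$c(S_n)\int_0^1e^x\,dx=(e-1)c(S_n)$. So (b) holds on average over $\xi$,
and we fix a value for which it holds.

(c) The construction gives $|A_n|\le|S_1\cup\dots\cup S_n|\le|E_n|$.
Therefore $|S_n|\ge\min\{n,|A_n|\}=|A_n|-B_n$. It also gives
$|A_n|-|A_{n-1}|\le|S_n\setminus S_{n-1}|$; at the first state of an
interval this uses $S_{n-1}\subseteq W_{j-1}$. If $B_n>0$, then
$|S_n|=n$ and
\begin{align*}
B_n=|A_n|-|S_n|
&\le|A_{n-1}|-|S_{n-1}|+|S_{n-1}\setminus S_n|\\
&\le B_{n-1}+|S_{n-1}\setminus S_n|.
\end{align*}
Summing over $n$ proves (c).
\end{proof}

We keep these sets $A_n$ for the rest of the paper. The next lemma turns
losses of service rate into a cost bound.

\begin{lemma}\label{lem:compare}
Suppose that a policy $T$ has $T_n\subseteq A_n$ and
$\mu(T_n)\ge\gamma_n\mu(S_n)$ for all $n\ge1$, where $0<\gamma_n\le1$
and $\Gamma:=\prod_n\gamma_n^{-1}<\infty$. Then
$\eta(T)\le e\,\Gamma\eta^*$.
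\end{lemma}
\begin{proof}
Consider the birth--death chain with birth rate $\lambda$ and death
rates $\gamma_n\mu(S_n)$. Its unnormalized stationary weights are
between 1 and $\Gamma$ times those of $S$. Its stationary distribution
$\tilde\pi$ therefore satisfies $\tilde\pi\le\Gamma\pi$. The death rates
of $T$ are at least as large, so $\pi_T$ exists and is stochastically
smaller than $\tilde\pi$. Since $h(n)+c(A_n)$ is nonnegative and
nondecreasing,
\[
\eta(T)\le\sum_n\pi_T(n)[h(n)+c(A_n)]
\le\Gamma\,\E[h(X)+c(A_X)]\le e\,\Gamma\eta^* .\qedhere
\]
\end{proof}

Given thresholds $\theta_1,\dots,\theta_N\ge1$, the \emph{fastest-first
rule} is the policy $F_n:=\{i:\theta_i\le n\}[n]$. Servers in the same
group may have different thresholds.

\begin{theorem}\label{thm:ff}
Every instance has a fastest-first rule with $\eta(F)\le e\,\eta^*$. A
fastest-first rule whose thresholds take $D$ distinct values has at most
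$N-D$ switch-offs.
\end{theorem}
\begin{proof}
Take $\theta_i:=\min\{n:i\in A_n\}$ and apply Lemmas~\ref{lem:avail}(a)
and~\ref{lem:compare} with $\Gamma=1$. For the second claim, suppose
that $x$ servers have threshold $n$. The members of $F_{n-1}$ have speed
ranks at most $n-1$ among the available servers, and each rank grows by
at most $x$ at state $n$. So at most $(x-1)^+$ of them are switched off.
These numbers sum to $N-D$.
\end{proof}

\noindent\textbf{Remark 1.} The proof charges for every server in $A_n$,
working or not. So the benefit of a switch-off here comes from moving a
customer to a faster server. The displaced server need not be powered
down.

\section{The Price of Monotonicity}\label{sec:price}
\subsection{Upper Bound}
Define the \emph{greedy policy} as follows. Start with $T_0=\emptyset$.
Obtain $T_n$ from $T_{n-1}$ by adding the fastest servers of
$A_n\setminus T_{n-1}$ until $|T_n|=\min\{n,|A_n|\}$. This policy is
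monotone, and it leaves exactly $B_n$ available servers unused at state
$n$. The following inequality is the key estimate.

\begin{lemma}\label{lem:greedy}
For every $z\ge1$, the greedy policy satisfies
\begin{equation}
\sum_{n\ge1}\ln\frac{\mu(A_n)}{\mu(T_n)}
\le\frac Nz+(\ln z)\sum_{n\ge1}(B_n-B_{n-1})^+ .
\end{equation}
\end{lemma}
\begin{proof}
We build the policy by two operations. A \emph{release} makes one server
available and puts it on a waiting list. A \emph{take} removes the
fastest waiting server and adds it to the working set.

Let $Q$ be the total rate of all released servers. Let
$v_1\le\dots\le v_k$ be the rates of the waiting servers, and put
$V_j:=v_1+\dots+v_j$ and $V_0:=0$. Define the potential
\[
\Psi:=\sum_{j=1}^k\ln\frac{\max\{Q,zV_j\}}{Q-V_{j-1}}\ \ge0 .
\]
It is initially zero. After the first release, also define
$\omega:=\ln\max\{1,zV_k/Q\}$, so that $0\le\omega\le\ln z$.

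A take deletes the last term of $\Psi$. It therefore lowers $\Psi$ by
\begin{equation}\label{eq:take}
\omega+\ln\frac{Q}{Q-V_{k-1}},
\end{equation}
where $Q-V_{k-1}$ is the rate of the working set after the take.

Next consider the release of a server of rate $v$, and mark the new
quantities by primes. We claim that
\begin{equation}\label{eq:release}
\Psi'-\Psi\le\omega'+1/z .
\end{equation}
For $k=0$ this is immediate. In general, $Q'=Q+v$, and
$V'_j=V_{j-1}+d_j$ for $1\le j\le k$, where $d_j:=\min\{v_j,v\}$.
Shifting the denominators in $\Psi'$ by one position gives
\[
\Psi'=\omega'+\sum_{j=1}^k\ln\frac{\max\{Q',zV'_j\}}{Q'-V'_j}.
\]
The $j$th fraction is decreasing in $Q'$, and $Q'\ge Q+d_j$. So it is at
most
\[
\frac{\max\{Q+d_j,zV'_j\}}{Q-V_{j-1}}
\le\frac{\max\{Q+v_j,zV_j\}}{Q-V_{j-1}} .
\]
Using $\ln(1+x)\le x$, we obtain
\[
\Psi'-\Psi\le\omega'+\frac1Q\sum_{j=1}^k\Delta_j,\qquad
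\Delta_j:=\max\{Q+v_j,zV_j\}-\max\{Q,zV_j\}.
\]
If $V_j\le Q/z$, then $\Delta_j=v_j$. Otherwise, since $z\ge1$,
\[
\Delta_j=\big(v_j-z(V_j-Q/z)\big)^+\le(Q/z-V_{j-1})^+ .
\]
In both cases $\Delta_j\le\min\{V_j,Q/z\}-\min\{V_{j-1},Q/z\}$. The sum
telescopes to at most $Q/z$, which proves (\ref{eq:release}).

The step from $n-1$ to $n$ has $x=|A_n\setminus A_{n-1}|$ releases and
$y=|T_n\setminus T_{n-1}|$ takes, where $x-y=B_n-B_{n-1}$. We perform
first $(x-y)^+$ unpaired releases, then $\min\{x,y\}$ pairs of a release
followed by a take, and finally $(y-x)^+$ unpaired takes. This leaves
the $B_n$ slowest servers of $A_n\setminus T_{n-1}$ waiting, as the
greedy policy requires.

In a pair, the term $\omega'$ of (\ref{eq:release}) cancels the term
$\omega$ of (\ref{eq:take}). For an unpaired release it is at most
$\ln z$. If $y\ge1$, the last operation is a take, and its logarithmic
term in (\ref{eq:take}) is $\ln(\mu(A_n)/\mu(T_n))$. If $y=0$, then
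$|T_n|<n$, so $T_n=A_n$ and this logarithm is zero. Thus the step raises
$\Psi$ by at most
\[
\frac xz+(B_n-B_{n-1})^+\ln z-\ln\frac{\mu(A_n)}{\mu(T_n)} .
\]
There are $N$ releases in total. Summing over $n$ and using $\Psi\ge0$
completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
For $1\le m\le N$, we have $\mathcal P(N,m)\le e\,(eN/m)^m$. Moreover,
$\mathcal R(N,0)\le e^{N+1}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:compare} to the greedy policy with
$\gamma_n=\mu(T_n)/\mu(A_n)$, which is allowed by
Lemma~\ref{lem:avail}(a). Lemmas~\ref{lem:greedy} and~\ref{lem:avail}(c)
give $\Gamma\le e^{N/z}z^{\sw(S)}$. Take $z=N/m$ for the first bound and
$z=1$ for the second.
\end{proof}

\subsection{Lower Bound}
We now construct queues in which the losses of service rate really do
multiply. Fix rates $\mu_i$ and \emph{release states}
$t_i\in\{1,\dots,N\}$ with $\min_it_i=1$. For small $\lambda$, define
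\begin{equation}\label{eq:instance}
c_i:=\lambda^{1/2-t_i},\qquad h(n):=n+\lambda^{-N}(n-N+1)^+ .
\end{equation}
These instances satisfy Assumption~\ref{ass}. Put $U_n:=\{i:t_i\le n\}$
and $\beta_n:=\mu(U_n[n])$. Call a policy $T$ \emph{admissible} if
$\emptyset\ne T_n\subseteq U_n$ for $1\le n\le N$. Its \emph{loss} is
\[
\Lambda(T):=\prod_{n=1}^N\frac{\beta_n}{\mu(T_n)},
\]
in which every factor is at least 1.

\begin{lemma}\label{lem:light}
Let $\mathcal C$ be a class of policies whose admissible members all
have loss at least $\rho$. Then
\[
\liminf_{\lambda\to0}\ \inf_{T\in\mathcal C}\frac{\eta(T)}{\eta^*}\ge\rho .
\]
For all small $\lambda$, the index policy is admissible and has
$\mu(S_n)=\beta_n$ for $1\le n\le N$.
\end{lemma}
\begin{proof}
Put $\kappa:=1/(\beta_1\cdots\beta_N)$. Under the policy $(U_n[n])$,
state $n\le N$ has probability
$(1+o(1))\lambda^n/(\beta_1\cdots\beta_n)$. Beyond $N$ the probabilities
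decrease geometrically with ratio $O(\lambda)$. The operating cost is
$O(\lambda^{1/2})$ and the holding cost tends to $\kappa$. Hence
$\eta^*\le\kappa+o(1)$.

Fix $C>\kappa\max\{\rho,1\}$. It suffices to consider policies with
$\eta(T)\le C$, and the following estimates are uniform over them. The
holding cost gives $\sum_{n\ge N}\pi_T(n)\le C\lambda^N$. By
(\ref{eq:balance}),
\[
\pi_T(n)\le\pi_T(N)\big(\mu([N])/\lambda\big)^{N-n}=O(\lambda^n),
\qquad 1\le n\le N.
\]
Thus $\pi_T(0)=1-O(\lambda)$. By (\ref{eq:balance}) again, the sets
$T_1,\dots,T_N$ are nonempty and
$\pi_T(n)=(1-O(\lambda))\lambda^n/\prod_{k=1}^n\mu(T_k)$.

A server $i\in T_n$ with $t_i>n$ would contribute
$\Omega(\lambda^{-1/2})$ to the cost. So $T$ is admissible for small
$\lambda$, and
\[
\eta(T)\ge\lambda^{-N}\pi_T(N)=(1-O(\lambda))\,\kappa\,\Lambda(T).
\]
This proves the first claim. For $T=S$ it gives $\Lambda(S)\le1+o(1)$.
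Since $\Lambda$ takes finitely many values, $\Lambda(S)=1$ for small
$\lambda$.
\end{proof}

In the next construction, a monotone policy must commit to slow servers
at the first states. It can then bring in a fast group only one server
at a time.

\begin{theorem}\label{thm:lower}
For $1\le m<N/2$, we have $\mathcal P(N,m)\ge(N-m)^m/m!$. For integers
$b>a\ge1$, we have
\begin{equation}\label{eq:pairs}
\mathcal R(2a-1+b,\,0)\ge 2^{a-1}b^a/a! .
\end{equation}
In particular, $\mathcal R(N,0)=\Omega(1.82^N)$.
\end{theorem}
\begin{proof}
Let $b>a\ge1$ and let $R$ be large. We use $a+1$ groups, where group $k$
has rate $R^k$ and release state $k$. Group 1 has one server and group
$a+1$ has $b$ servers. Groups $2,\dots,a$ have $g$ servers each, where
$g\in\{1,2\}$.

Let $T$ be monotone and admissible. If, for some $k\le a$, the set $T_k$
has no server of group $k$, then $\Lambda(T)\ge R/N$. Otherwise, since
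$|T_k|\le k$, each such $T_k$ consists of exactly one server from each
of the groups $1,\dots,k$. For $n>a$, the set $T_n$ then has at most
$n-a$ servers of the last group. Hence
\[
\Lambda(T)\ge\Big(\frac g{1+N/R}\Big)^{a-1}
\prod_{n=a+1}^{a+b}\frac{\min\{n,b\}}{n-a+N/R}.
\]
As $R\to\infty$, the right side tends to $g^{a-1}b^a/a!$. By
Lemma~\ref{lem:light}, the cost ratio of the best monotone policy can be
made to exceed any number below this limit.

Take $g=1$, $a=m$ and $b=N-m$. By Lemma~\ref{lem:light}, for small
$\lambda$ the index policy uses the $n$ fastest released servers at each
state $n\le N$, with identical servers in label order. It switches off
the $m$ slow servers at state $m+1$ and has no other switch-off. This
proves the bound on $\mathcal P(N,m)$.

Taking $g=2$ proves (\ref{eq:pairs}). Finally, let
$a=\lfloor3N/11\rfloor$ and $b=N-2a+1\ge5a/3$. Since
$a!\le e\sqrt a\,(a/e)^a$, the bound (\ref{eq:pairs}) is at least
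$(10e/3)^a/(2e\sqrt a)$. The last claim follows from
$(10e/3)^{3/11}>1.824$.
\end{proof}

The same estimate of the factorial shows that our two bounds on
$\mathcal P(N,m)$ differ by a factor of at most
$e^2\sqrt m\,e^{2m^2/N}$. This gives the following result.

\begin{corollary}
For fixed $m\ge1$, we have $\mathcal P(N,m)=\Theta(N^m)$. If
$m\to\infty$ and $m=o(N)$, then
\[
\mathcal P(N,m)^{1/m}=(e+o(1))\,N/m .
\]
\end{corollary}

\subsection{Trade-off Between Switch-Offs and Cost}
Theorem~\ref{thm:ff} obtains a constant ratio with fewer than $N$
switch-offs. We now show that nearly all of them are needed.

\begin{theorem}\label{thm:budget}
For all integers $0\le s\le N$,
\[
\exp\Big(\frac{(N-s)^2}{64N}-1\Big)\le\mathcal R(N,s)
\le\exp\Big(\frac{9(N-s)^2}{N}+1\Big).
\]
Thus $\mathcal R(N,s)$ stays bounded as $N\to\infty$ if and only if
$N-s=O(\sqrt N)$.
\end{theorem}
\begin{proof}
Put $j:=N-s$. First we prove the upper bound. For $j>N/3$ it follows
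from $\mathcal R(N,0)\le e^{N+1}$. For $j\le N/3$, start with the
fastest-first rule constructed in Theorem~\ref{thm:ff}. We raise
thresholds until they take at least $j$ distinct values. The rule then
has at most $s$ switch-offs.

Suppose that the set $\Theta$ of current threshold values has size
$D<j$, and let $F$ be the current rule. Define
\[
\sigma_i:=\sum_{n\in\Theta:\ i\in F_n}\frac{\mu_i}{\mu(F_n)},
\qquad\text{so that}\quad\sum_i\sigma_i=D .
\]
Reserve one server for each threshold value. Among the other $N-D$
servers, some $i$ has $\sigma_i\le D/(N-D)<1$. Raise $\theta_i$ to the
next integer outside $\Theta$. This increases $D$ by one and changes the
rule only at states in $\Theta$.

At such a state $n$, the service rate is unchanged if $i\notin F_n$.
Otherwise it is multiplied by at least $1-\mu_i/\mu(F_n)$. The product
of these multipliers is at least $1-\sigma_i\ge(N-2D)/(N-D)$. Hence
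Lemma~\ref{lem:compare} applies to the final rule with
\[
\Gamma\le\prod_{D<j}\Big(1+\frac D{N-2D}\Big)
\le\exp\Big(\frac{3j^2}{2N}\Big).
\]

Second we prove the lower bound. It is trivial for $j<8\sqrt N$.
Otherwise put $t:=\lfloor j/4\rfloor$ and $g:=\lfloor(N-1)/t\rfloor$.
Then $t\ge j/8\ge\sqrt N$, $1\le g\le t$, and $gt\ge N-t$. For
$k=1,\dots,t$, take $g$ servers of rate $R^k$ and release state $g+k$,
and call them group $k$. The remaining $N-gt\ge1$ servers have rate 1
and release state 1.

Let $T$ be admissible with $\sw(T)\le s$. Let $y_k$ be the number of
servers of group $k$ in $T_{g+k}$. Each of these servers is still
working at state $g+t$ or has been switched off. Therefore
$\sum_ky_k\le g+t+s\le N-2t$. The arithmetic--geometric mean inequality
gives
\[
\Lambda(T)\ge\prod_{k=1}^t\frac g{y_k+N/R}
\ge\Big(\frac{N-t}{N-2t+tN/R}\Big)^t .
\]
As $R\to\infty$, the right side has a limit of at least
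$e^{t^2/N}\ge e^{j^2/(64N)}$. Lemma~\ref{lem:light} completes the proof.
\end{proof}

\section{Polynomial Holding Costs}\label{sec:poly}
The holding cost in (\ref{eq:instance}) is a large penalty for
congestion. We show that some steepness is necessary for a large price,
however many servers there are.

\begin{theorem}\label{thm:polyup}
Suppose that $p\ge1$ and that $h(n)/n^p$ is nonincreasing for $n\ge1$.
Then some monotone policy whose working set changes at no more than two
states has cost at most $5\cdot25^p\,\eta^*$.
\end{theorem}
\begin{proof}
Put $r_n:=\mu(S_n)/\lambda$. This sequence is nondecreasing with a limit
above 1, and $\pi(n)=\pi(n-1)/r_n$ for $n\ge1$. Choose an integer $a$
with $\Pr(X\le a)\ge1/2$ and $\Pr(X\ge a)\ge1/2$. Let $b$ be the first
state above $a$ with $r_b\ge e^{p/b}$.

We use the following estimate. Suppose that a nonnegative integer
variable $J$ has $\Pr(J\ge j)\le e^{-pj/b}$ for all $j$. Then $pJ/b$ is
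stochastically smaller than a unit exponential variable. So for $x\ge2$,
\begin{equation}\label{eq:moment}
\E(xb+J)^p\le(xb)^p\,\E\,e^{pJ/(xb)}\le2(xb)^p .
\end{equation}

If $b=1$, use $S_1$ at every positive state. Here $\pi(0)\ge1/2$, so the
new system is nonempty with probability $1/r_1\le2\pi(1)$. Given this
event, its state is $1+J$ with $J$ as above. By (\ref{eq:moment}), the
cost is at most
\[
h(0)+2^{p+2}\pi(1)[h(1)+c(S_1)]\le(1+2^{p+2})\eta^* .
\]

Now let $b\ge2$ and $k:=\lfloor b/2\rfloor\ge b/3$. We claim that
\begin{equation}\label{eq:flat}
\pi(b-1)\ge e^{-p}\pi(a),\qquad \Pr(X\ge k)\ge e^{-p}/2 .
\end{equation}
If $b=a+1$, this holds because $k\le a$. Otherwise
$r_{b-1}<e^{p/(b-1)}$, so $\pi(n')\ge e^{-p}\pi(n)$ whenever
$n\le n'\le b-1$. This gives the first inequality, and pairing each
$n<k$ with $n+k$ gives the second. It follows that
$h(k)\le2e^p\eta^*$. Also $c(S_a)\le2\eta^*$, by
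Lemma~\ref{lem:exchange}.

Next, we have $\sum_{n=b}^{2b}\pi(n)c(S_n)\le\eta^*$ and
\[
\sum_{n=b}^{2b}\pi(n)(r_n-1)=\pi(b-1)-\pi(2b)\ge\pi(b-1)/2 .
\]
So some $b'\in[b,2b]$ has $c(S_{b'})/(r_{b'}-1)\le2\eta^*/\pi(b-1)$.
Define the monotone policy
\[
T_n:=\begin{cases}
\emptyset,&n\le2b,\\
S_a,&2b<n\le2b+a,\\
S_a\cup S_{b'},&n>2b+a.
\end{cases}
\]
For $0\le j\le a$, we have $\pi_T(2b+a-j)=r_a^j\pi_T(2b+a)$ and
$\pi(a-j)\le r_a^j\pi(a)$, where $r_a^0=1$. Summing over $j$ and using
(\ref{eq:flat}) gives
\[
\pi_T(2b+a)\le2\pi(a)\le2e^p\pi(b-1).
\]
The states above $2b+a$ have total probability at most
$\pi_T(2b+a)/(r_{b'}-1)$. Thus the operating cost is at most
$(2+4e^p)\eta^*$.

The state under $T$ is at most $3b+J$, with $J$ as in
(\ref{eq:moment}). So the holding cost is at most
$2h(k)(3b/k)^p\le4(9e)^p\eta^*$. The total is at most
$5(9e)^p\eta^*\le5\cdot25^p\eta^*$.
\end{proof}

The exponential dependence on $p$ cannot be removed. We do not optimize
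the constants in the next result.

\begin{theorem}\label{thm:polylow}
For every $p\ge3300$, there is a queue with $h(n)=n^p$ and two groups,
of service rates 1 and 2, in which every monotone policy costs at least
$p^{-1}e^{p/1100}\,\eta^*$.
\end{theorem}
\begin{proof}
Let $M:=100\lfloor p/3300\rfloor$, so that $33M\le p\le66M$. Let
$\lambda:=10^{-6}M$. There are $M$ slow servers of rate 1 and cost 0,
and $2M$ fast servers of rate 2 and a cost $c$ chosen below.

The reference policy uses $n$ slow servers at each state $n\le M$, and
the $n$ fastest servers afterwards. Its rates are $\beta_n=n$ for
$n\le M$ and $\beta_n=\min\{2n,n+2M,5M\}$ for $n>M$. Put
$w(n):=\prod_{j=1}^n(\lambda/\beta_j)$ and $u(n):=w(n)n^p$. Then
\begin{align*}
u(n)/u(n-1)&\ge10^{-6}e^{33/2}/4>1 &&\text{for }2\le n\le2M,\\
u(n)/u(n-1)&\le10^{-6}e^{66/5}/5<1/2 &&\text{for }n>5M.
\end{align*}
So $u$ attains its maximum $H$ at some $L\in[2M,5M]$, and
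$\sum_nu(n)\le(5M+1)H$. Set $c:=H/w(M)$. The stationary probabilities of
the reference policy are at most $w(n)$, and $\sum_{n>M}w(n)\le w(M)$.
Therefore
\[
\eta^*\le(5M+1)H+2MH\le8MH .
\]

Let $T$ be a monotone policy of finite cost, with stationary state $Y$.
By (\ref{eq:balance}),
$(\lambda+\mu(T_n))\Pr(Y\ge n)\ge\lambda\Pr(Y\ge n-1)$. Since
$\beta_j\ge j$ for $j\le5M$ and $\ln(1+x)\le\sqrt x$, we have
\[
\sum_{j=1}^{5M}\ln(1+\lambda/\beta_j)\le2\sqrt{5M\lambda}\le0.005M .
\]
Hence, for $n\le5M$,
\begin{equation}\label{eq:tail}
\Pr(Y\ge n)\ge e^{-0.005M}\,w(n)\prod_{j=1}^n\rho_j,\qquad
\rho_j:=\frac{\lambda+\beta_j}{\lambda+\mu(T_j)} .
\end{equation}

\noindent Case 1: A fast server first works at a state $k\le0.99M$. Then
$\rho_j\ge1$ for $j<k$, and $\rho_k\ge1/2$. The geometric mean of
$k+1,\dots,M$ is at least $(M!)^{1/M}\ge M/e$, so
$w(k)/w(M)\ge(10^6/e)^{0.01M}\ge e^{0.12M}$. That server works at all
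states from $k$ on. Thus (\ref{eq:tail}) gives
\[
\eta(T)\ge c\Pr(Y\ge k)\ge He^{0.115M}/2\ge He^{0.06M}.
\]

\noindent Case 2: No fast server works up to state $0.99M$. Then
$\rho_j\ge1/2$ for $0.99M<j\le M$, and $\rho_j\ge1$ for all other $j$.
If $|T_{0.99M}|\le M/2$, then $\rho_j\ge1.4$ for $0.75M<j\le0.99M$.
Otherwise more than $M/2$ slow servers keep working. For $M<j\le2M$ this
gives $\mu(T_j)\le2j-M/2$ and $\rho_j\ge1.1$. Both $1.4^{0.24M}$ and
$1.1^M$ exceed $e^{0.08M}$. Thus (\ref{eq:tail}) gives
\[
\eta(T)\ge L^p\Pr(Y\ge L)\ge He^{0.075M}2^{-0.01M}\ge He^{0.06M}.
\]

In both cases, $\eta(T)/\eta^*\ge e^{0.06M}/(8M)\ge e^{p/1100}/p$.
\end{proof}

\noindent\textbf{Remark 2.} These instances have $N=3M$ servers. So the
price of monotonicity is exponential in $N$ already for two groups, a
speed ratio of 2, and a fixed, though very small, traffic intensity.

\section{Illustrative Examples}\label{sec:examples}
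The following values come from the limiting constructions of
Section~\ref{sec:price}.

\subsection{Example 1: The $c/\mu$-rule with three servers}
Take two servers of rate 1 and release state 1, and one server of rate
$R>1$ and release state 2, with the costs (\ref{eq:instance}). For small
$\lambda$, the slow servers have the smaller $c/\mu$. Whatever its
thresholds, the $c/\mu$-rule has service rate at most 2 at state 2,
whereas $\beta_2=R+1$. By Lemma~\ref{lem:light}, its cost ratio is
unbounded. The best monotone policy has a bounded ratio for fixed $N$,
so the ranking matters as well as the thresholds.

\subsection{Example 2: Ten and twenty servers}
The robustness tests in \cite{XZLG} use ten servers. At that size,
Theorem~\ref{thm:lower} gives $\mathcal P(10,1)\ge9$, so a single
switch-off can reduce the cost by a factor close to 9. With $a=3$ and
$b=5$, (\ref{eq:pairs}) gives $\mathcal R(10,0)>83$. With $a=6$ and
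$b=9$, it gives $\mathcal R(20,0)>23{,}000$. These bounds hold for every
monotone policy, whatever its ranking and thresholds.

\section{Conclusion}\label{sec:conclusion}
Two features of the $c/\mu$-rule behave differently once scale economies
are dropped. Thresholds and a fixed priority list survive up to a factor
$e$, if each server has its own threshold and may displace slower ones.
Monotonicity can cost a factor exponential in the number of servers, and
a constant guarantee for all convex holding costs requires
$N-O(\sqrt N)$ switch-offs. For polynomial holding costs, the worst-case
loss is exponential in the degree and bounded in $N$.

Our lower bounds concern systems whose cost is driven by rare
congestion. They are consistent with the small gaps observed in
\cite{XZLG} for linear holding costs. We have not determined the exact
exponential growth rate of $\mathcal R(N,0)$, whose base we bound by
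$1.82$ and $e$. The best constants in Theorems~\ref{thm:ff}
and~\ref{thm:budget}, and the best base for polynomial holding costs,
also remain open.

\end{document}
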